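\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Gauge-Norm Tensor Completion without a Regularity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gauge norm of the polytope of rank-1 sign tensors serves as a convex surrogate for rank in tensor completion. Chen et al.\ bound this norm by the rank times the largest entry, under a regularity condition that limits cancellation between \textsc{cp} terms. The published bounds without that condition are exponential in the order $p$ of the tensor. This paper determines what it costs to drop the condition. For fixed $k$, the norm needed to approximate every real rank-$k$ tensor with entries in $[-1,1]$ to entrywise error $\eps$ is
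$\Theta(\min\{\sqrt p,\log(1/\eps)\}^{k-1})$, whatever the dimensions. In particular, the worst-case norm is $\Theta(p^{(k-1)/2})$, and at any fixed accuracy the order plays no role. The proof is a structure theorem that reduces every low-rank tensor to derivatives of rank-1 tensors. As a consequence, gauge-constrained least squares completes all bounded tensors of fixed rank from a number of samples linear in the sum of the dimensions. We also find the worst-case risk of the best-tuned estimator, including its logarithmic factor.
\end{abstract}

\section{Introduction}

Let $\psi\in\R^{r_1\times\cdots\times r_p}$ be a tensor of order $p$, with all $r_i\ge2$. Its entries are written $\psi_x$ or $\psi(x)$, where $x$ ranges over $\mathcal R=[r_1]\times\cdots\times[r_p]$ and $[s]=\{1,\dots,s\}$. We put $\rho=\sum_i r_i$ and $\|\psi\|_{\max}=\max_x|\psi_x|$. Tensor completion asks for an estimate of $\psi$ from $n$ noisy entries when $\psi$ has low rank.

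Chen, Kudva, Dai, Aswani and Chen \cite{chen} approach this problem through the norm $\|\cdot\|_\pm$ whose unit ball is the convex hull of the rank-1 tensors with entries $\pm1$. They solve least squares over a ball of this norm by integer optimization. Their guarantee for low-rank tensors rests on the inequality
\begin{equation}\label{eq:regular}
\|\psi\|_\pm\le\rank(\psi)\,\|\psi\|_{\max}.
\end{equation}
They prove it for \emph{regular} tensors, meaning those with a shortest \textsc{cp} decomposition in which no term has a larger max norm than $\psi$ \cite[Assumption 1 and Proposition 4]{chen}. An attractive feature of \eqref{eq:regular} is that the order does not appear in it. We ask how much of this feature is due to the assumption: at a given rank, how large can irregularity make the norm, and what does the estimator lose as a result?

\subsection{Related Work}

For matrices of rank $k$, the bound $\|\psi\|_\pm=O(\sqrt k)\|\psi\|_{\max}$ follows from John's theorem and Grothendieck's inequality \cite{lmss}. For tensors, the same norm was studied as the atomic M-norm by Ghadermarzy, Plan and Y{\i}lmaz \cite{gpy}, who bounded the ratio $\|\psi\|_\pm/\|\psi\|_{\max}$ by $k^{3(p-1)/2}$. Harris, L\'opez, Read and Zhu \cite{hlrz} improved this to $O(k^{(3p-5)/2})$, which is the best published bound we know. These results need no regularity, but they are exponential in $p$ already at rank two, and so are the resulting sample sizes. The integer optimization approach began with nonnegative tensors \cite{bugg}, whose terms cannot cancel. A recent application of its signed version still quotes the conditional bound \eqref{eq:regular} \cite{while}.

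Cancellation between large \textsc{cp} terms is the reason that best low-rank approximations can fail to exist \cite{dsl}. For symmetric tensors, Dutta et al.\ \cite{dutta} split a limit of rank-$k$ decompositions into clusters of terms with a common limit, and show that each cluster contributes a derivative of low order. Our structure theorem follows a similar plan. Their conclusion is algebraic and bounds rank, whereas we need norm estimates that are uniform in $p$, and we have no symmetry.

When all $r_i=2$, the gauge norm is the Fourier $\ell_1$ norm of a function on the Boolean cube. Ada, Fawzi and Hatami \cite{afh} and Ada, Fawzi and Kulkarni \cite{afk} estimate the logarithm of this norm, and of its approximate version, for symmetric Boolean functions. Our extremal examples are limits that belong to that class. The test tensors in our lower bound are a small-angle version of Mermin's Bell inequality \cite{mermin}.

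\subsection{Contribution}

Fix $k\ge2$. Let $\Lambda_k(\eps)$ be the smallest radius for which the gauge ball comes within entrywise distance $\eps$ of every real tensor of rank at most $k$ with entries in $[-1,1]$. Our main result, Theorem~\ref{thm:norm}, is that
\[
\Lambda_k(\eps)\asymp_k\min\{\sqrt p,\ \log(1/\eps)\}^{k-1}\qquad\text{for }0\le\eps\le1/e,
\]
with constants that depend on $k$ alone. At $\eps=0$ this replaces the exponential bounds of \cite{gpy,hlrz} by the exact order $p^{(k-1)/2}$. It also shows that no function of the rank can take the place of $\rank(\psi)$ in \eqref{eq:regular} for all tensors. For $\eps>0$, on the other hand, a bound free of $p$ holds with no regularity at all.

Theorem~\ref{thm:risk} gives the statistical consequence. With a suitable radius, and with its output clipped to $[-1,1]$, the estimator of \cite{chen} has mean squared error
\[
O_k\Big(\min\{\sqrt p,\ \log(n/\rho)\}^{k-1}\sqrt{\rho/n}\Big)
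\]
for every such tensor and every sampling distribution. Thus $O_k(\rho)$ samples suffice for any fixed accuracy, uniformly in the order. For equal dimensions, large $p$ and a wide range of $n$, we prove that no choice of radius does better. On regular tensors the error is $O(k\sqrt{\rho/n})$, so the displayed factor is the price of dropping the assumption. Our constants grow quickly with $k$, and for fixed $p$ and large $k$ the bound of \cite{hlrz} remains the better one.

Section~\ref{sec:prelim} fixes notation and gives a first polynomial bound. Section~\ref{sec:jet} proves the structure theorem. Section~\ref{sec:growth} determines $\Lambda_k(\eps)$, Section~\ref{sec:risk} treats the estimator, and Section~\ref{sec:concl} concludes.

\subsection{Going from Regular to Arbitrary Low-Rank Tensors}

A rank-2 example shows what has to be controlled. Let $F(t)=(1,t)^{\otimes p}$. For $0<h\le1$, the tensor $(F(h)-F(0))/h$ has max norm one. As $h\to0$ it tends to $F'(0)$, whose Fourier $\ell_1$ norm is $\E|\sigma_1+\dots+\sigma_p|\sim\sqrt{2p/\pi}$ for independent fair signs $\sigma_i$. So one derivative costs a factor $\sqrt p$, and $k$ terms can imitate $k-1$ derivatives.

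The work lies in showing that nothing worse can happen. The arguments of \cite{gpy,hlrz} pay a factor for every mode, and they use only that the flattenings have low rank. Remark~\ref{rem:complex} shows that this information cannot give a subexponential bound. We use instead that a real \textsc{cp} decomposition is a product in the commutative algebra $\R^k$. When the terms are nearly parallel, we show that all but $k^2$ of the modes act boundedly on this algebra, in a norm adapted to the terms. This lets us place the terms in one well-behaved polynomial family of rank-1 tensors and interpolate. All other configurations are reduced to this one, or to smaller rank, by cutting the set of modes fewer than $2k$ times.

\section{Preliminaries}\label{sec:prelim}

Rank always means real \textsc{cp} rank. Logarithms are natural, and constants hidden by an unsubscripted $O(\cdot)$ are absolute. Let $\mathcal S_1$ be the set of tensors $\bigotimes_i\theta_i$ with $\theta_i\in\{-1,1\}^{r_i}$, so that $\#\mathcal S_1\le2^\rho$. Put $\mathcal C_\lambda=\lambda\conv(\mathcal S_1)$ and $\|\psi\|_\pm=\min\{\lambda\ge0:\psi\in\mathcal C_\lambda\}$. A rank-1 tensor has $\|\psi\|_\pm=\|\psi\|_{\max}$, as one sees by rounding its factors independently to signs \cite[Proposition 1]{chen}. We define
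\[
\mathcal T_k=\{\psi:\rank(\psi)\le k,\ \|\psi\|_{\max}\le1\},\qquad
\Lambda_k(\eps)=\sup_{\psi\in\mathcal T_k}\min\{\|\varphi\|_\pm:\|\varphi-\psi\|_{\max}\le\eps\}.
\]
For $I\subseteq[p]$, a \emph{tensor on $I$} is a function of $x_I=(x_i)_{i\in I}$. A tensor on the empty set is a scalar. We use two elementary lemmas repeatedly.

\begin{lemma}\label{lem:greedy}
Suppose each subset of a finite set is labeled good or bad, and the empty set is good. If there are no $m$ pairwise disjoint bad sets, then the whole set can be partitioned into at most $m$ good sets and at most $m-1$ singletons.
\end{lemma}
\begin{proof}
While the remaining set is bad, remove from it an inclusion-minimal bad subset. Each removed set is a good set plus one element, and there are at most $m-1$ removals.
\end{proof}

\begin{lemma}\label{lem:split}
Let $f_1,\dots,f_k$ be tensors on $I$ with $\|f_1\|_{\max}=1$, and let $g_1,\dots,g_k$ be tensors on a disjoint set $J$. If $\psi=\sum_jc_jf_j\otimes g_j$ has $\|\psi\|_{\max}\le1$, then $\psi=\sum_{j=1}^ku_j\otimes v_j$, where $u_1=f_1$ and
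\[
u_j\in\spn(f_1,\dots,f_j),\quad v_j\in\spn(g_j,\dots,g_k),\quad \|u_j\|_{\max}\le1,\quad\|v_j\|_{\max}\le2^{k-j}.
\]
\end{lemma}
\begin{proof}
Let $U_j=\spn(f_1,\dots,f_j)$ and $u_1=f_1$. If $U_j=U_{j-1}$, set $u_j=0$ and $v_j=0$. Otherwise choose $u_j\in U_j$ of max norm one and at distance one from $U_{j-1}$. Expanding each $f_l$ in the nonzero $u_j$ with $j\le l$ gives $v_j\in\spn(g_j,\dots,g_k)$. For every $x_J$,
\[
|v_j(x_J)|\le\Big\|\sum_{l\le j}v_l(x_J)u_l\Big\|_{\max}\le1+\sum_{l>j}|v_l(x_J)|.
\]
Downward induction on $j$ gives the bound on $v_j$.
\end{proof}

Using this triangular splitting in the mode-by-mode induction of \cite{gpy,hlrz} already gives a polynomial bound, though with twice the correct exponent.

\begin{proposition}\label{prop:easy}
Every $\psi\in\mathcal T_k$ is a sum of at most $\binom{p+k-2}{k-1}$ rank-1 tensors, each of max norm at most $2^{k-1}$. Hence $\|\psi\|_\pm\le(2p)^{k-1}$.
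\end{proposition}
\begin{proof}
The case $p=1$ is clear. For $p>1$, apply Lemma~\ref{lem:split} to a \textsc{cp} decomposition with $J=\{p\}$. The tensor $u_j$ has rank at most $j$. By induction, $u_j\otimes v_j$ is a sum of at most $\binom{p+j-3}{j-1}$ rank-1 tensors of max norm at most $2^{j-1}2^{k-j}$. These binomial coefficients add up to $\binom{p+k-2}{k-1}\le p^{k-1}$.
\end{proof}

\section{Jet Norm for Tensors}\label{sec:jet}

We now enlarge the gauge ball by adding derivatives of rank-1 tensors. The resulting norm turns out to be controlled by the rank alone.

\subsection{Defining the Norm}

Write $[t^d]$ for the coefficient of $t^d$. A \emph{jet of degree $d$} on $I$ is a tensor
\begin{equation}\label{eq:jet}
[t^d]\bigotimes_{i\in I}(a_i+tb_i),\qquad\text{where } a_i,b_i\in\R^{r_i}\text{ and }|a_i|+|b_i|\le1\text{ entrywise}.
\end{equation}
Let $\|\cdot\|_{(d)}$ be the norm whose unit ball is the convex hull of the jets of degree at most $d$ and their negatives. Then $\|\cdot\|_{(d+1)}\le\|\cdot\|_{(d)}\le\|\cdot\|_{(0)}=\|\cdot\|_\pm$. Entrywise multiplication by an element of $\mathcal S_1$ preserves all these norms.

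\begin{proposition}\label{prop:calc}
\emph{(a)} Let $F(t_1,\dots,t_d)=\bigotimes_i(a_i+\sum_lt_lb_{il})$, where $|a_i|+\sum_l|b_{il}|\le1$ entrywise. Then $\|\partial_1\cdots\partial_dF(0)\|_{(d)}\le1$.

\emph{(b)} Tensors $u,v$ on disjoint sets satisfy $\|u\otimes v\|_{(d+d')}\le e^{d+d'}\|u\|_{(d)}\|v\|_{(d')}$.
\end{proposition}
\begin{proof}
Let $\sigma$ be uniform on $\{-1,1\}^d$. The only monomial of degree $d$ that is odd in every variable is $t_1\cdots t_d$. Therefore $\partial_1\cdots\partial_dF(0)=\E\big(\sigma_1\cdots\sigma_d\,[t^d]F(t\sigma)\big)$, an average of signed jets. This proves (a).

For (b), it suffices to treat jets $u=[t^d]F_1(t)$ and $v=[t^{d'}]F_2(t)$. Apply (a) to
\[
F_1\big((t_1+\dots+t_d)/d\big)\otimes F_2\big((t_{d+1}+\dots+t_{d+d'})/d'\big),
\]
where an empty average is zero. The mixed derivative is $(d!/d^d)(d'!/d'^{\,d'})\,u\otimes v$, and $d^d/d!\le e^d$.
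\end{proof}

\subsection{Nearly Parallel Terms}

The main case is that of rank-1 terms that are close to one another. The coefficients of $\psi$ may then be arbitrarily large.

\begin{proposition}\label{prop:cluster}
For each $k\ge2$ there is $\delta_k\in(0,1)$, with $1/\delta_k=2^{O(k^7)}$, such that the following holds. Let $f_1,\dots,f_k$ be rank-1 tensors of any order with $\|f_1\|_{\max}=1$ and $\|f_j-f_1\|_{\max}\le\delta_k$ for all $j$. Then every $\psi$ in their span satisfies $\|\psi\|_{(k-1)}\le2^{O(k^8)}\|\psi\|_{\max}$.
\end{proposition}
\begin{proof}
The constants below are monotone in $k$. We may therefore discard each $f_j$ that lies in the span of the earlier ones, and assume that the $f_j$ are linearly independent. (If only $f_1$ remains, there is nothing to prove.) Put $\eta=3\delta_k\le1/4$. Its value is fixed at the end of Step 2.

Choose $x^*$ with $|f_1(x^*)|=1$. Multiply all tensors by a common element of $\mathcal S_1$ to make $f_1$ nonnegative, and then divide each $f_j$ by $f_j(x^*)\in[1-\delta_k,1+\delta_k]$. We can now write
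\[
f_j=\bigotimes_ia_{ij},\qquad a_{ij}(x_i^*)=1,\qquad 0\le a_{i1}\le1,\qquad\|f_j-f_1\|_{\max}\le\eta .
\]
Let $\psi=\sum_jc_jf_j$ with $\|\psi\|_{\max}\le1$.

Give $A=\R^k$ the entrywise product, with unit $\one$. Define
\[
w_i(s)=(a_{i1}(s),\dots,a_{ik}(s)),\qquad w_I(x)=\prod_{i\in I}w_i(x_i),\qquad G_I=\{w_I(x):x\in\mathcal R\}.
\]
Since $w_i(x_i^*)=\one$, the sets $G_I$ increase with $I$. Every $g\in G:=G_{[p]}$ has $0\le g_1\le1$ and $\|g-g_1\one\|_\infty\le\eta$. By linear independence, $G$ spans $A$, so $\conv(\pm G)$ is the unit ball of a norm. Let $\|w\|_A$ be the operator norm of multiplication by $w$ with respect to that norm. It is submultiplicative and has $\|\one\|_A=1$. It dominates $\|w\|_\infty$, because the entries of $w$ are eigenvalues. With $\ell(w)=\sum_jc_jw_j$ we have $\psi_x=\ell(w_{[p]}(x))$, and so
\begin{equation}\label{eq:ell}
|\ell(gw)|\le\|w\|_A\qquad\text{for }g\in G,\ w\in A.
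\end{equation}

\emph{Step 1: all but a few modes act boundedly.}
Put $B_0=k3^{k^3}$, and call $I$ good if $\|g\|_A\le B_0$ for all $g\in G_I$. Suppose there were $m=k^2$ disjoint bad sets $I_1,\dots,I_m$. After enlarging one of them, they partition $[p]$. Let $H$ be the set of products $\prod_{s\in S}g^s$ with $S\subseteq[m]$, $\#S\le k-1$ and $g^s\in G_{I_s}$.

Any $k$ elements $g^1,\dots,g^k\in G$ satisfy
\[
\prod_{j=1}^k(g^j-g^j_j\one)=0,
\]
since the $j$th factor vanishes in coordinate $j$. As $|g^j_j|\le2$, this writes $g^1\cdots g^k$ as a combination of proper subproducts whose coefficients have $\ell_1$ norm at most $3^k$. Each element of $G$ is a product of $m$ factors, one from each $G_{I_s}$. At most $m$ rounds of this reduction give $G\subseteq3^{km}\conv(\pm H)$.

In particular $H$ spans $A$. Choose $h^1,\dots,h^k\in H$ with the largest absolute determinant. By Cramer's rule, every element of $H$ has coefficients in $[-1,1]$ in this basis. Thus $G\subseteq B_0\conv(\pm h^1,\dots,\pm h^k)$. Together the $h^l$ use at most $k(k-1)<m$ of the blocks, so some block $I_s$ is unused. For $g\in G_{I_s}$ we then have $gh^l\in G$ for every $l$, whence $\|g\|_A\le B_0$. This contradicts the badness of $I_s$.

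By Lemma~\ref{lem:greedy}, $[p]$ is the disjoint union of a set $E$ with $\#E<k^2$ and a set $T$ that is a union of at most $k^2$ disjoint good sets. Hence $\|g\|_A\le B_0^{k^2}$ on $G_T$. On the subspace $M=\{w\in A:w_1=0\}$, define
\[
\|w\|_M=\max\{\|w\|_A,\ \|w\|_\infty/\eta\}.
\]
Then $\|wu\|_M\le\|w\|_M\|u\|_A$ for $w\in M$ and $u\in A$, and
\begin{equation}\label{eq:B}
\|g-g_1\one\|_M\le B:=B_0^{k^2}+1=2^{O(k^5)}\qquad\text{for }g\in G_T.
\end{equation}
Fix an Auerbach basis $\xi^1,\dots,\xi^{k-1}$ of $M$, that is, a basis of unit vectors whose coordinate functionals $\xi_1^*,\dots,\xi_{k-1}^*$ also have norm one.

\emph{Step 2: a bound for each mode.}
Let $\bar w_i(s)=w_i(s)-a_{i1}(s)\one\in M$. We claim that there is $D=2^{O(k^7)}$, independent of $\eta$, for which
\begin{equation}\label{eq:beta}
\beta_i:=\max_s\big(a_{i1}(s)+\|\bar w_i(s)\|_M/D\big)\qquad\text{satisfies}\qquad\prod_{i\in T}\beta_i\le e.
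\end{equation}

We pass from products to sums by taking logarithms. Let $h$ be smooth with $h(0)=0$, and apply it entrywise to $w\in M$. Newton's interpolation formula at the nodes $w_1=0,w_2,\dots,w_k$ reads
\[
h(w)=\sum_{d=1}^{k-1}h[w_1,\dots,w_{d+1}]\ w\prod_{j=2}^d(w-w_j\one).
\]
The divided difference of order $d$ is at most $2^d$ in absolute value in two cases: when $h(t)=\log(1+t)$ and $\|w\|_\infty\le1/2$, and when $h(t)=e^t-1$ and all $w_j\le\log2$. Since $\|w-w_j\one\|_A\le2\|w\|_M$, in both cases
\begin{equation}\label{eq:calculus}
\|h(w)\|_M\le2(1+4\|w\|_M)^k\|w\|_M.
\end{equation}

Fix $x$, and let $I\subseteq T$ satisfy $\sum_{i\in I}(1-a_{i1}(x_i))\le1/2$. For $I'\subseteq I$, the element $g=w_{I'}(x)$ has $g_1\ge1/2$. So $g/g_1-\one$ has entries in $[-1/2,1/2]$, and it has $M$-norm at most $2B$ by \eqref{eq:B}. In particular $y_i=\log(w_i(x_i)/a_{i1}(x_i))\in M$ is defined for $i\in I$, and \eqref{eq:calculus} gives
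\[
\Big\|\sum_{i\in I'}y_i\Big\|_M=\|\log(g/g_1)\|_M\le B_1:=4B(1+8B)^k\qquad\text{for every }I'\subseteq I.
\]
Splitting $I$ by the sign of $\xi_\nu^*(y_i)$ shows that $\sum_{i\in I}|\xi^*_\nu(y_i)|\le2B_1$ for each $\nu$. Hence $\sum_{i\in I}\|y_i\|_M\le2kB_1$. Now $\bar w_i(x_i)=a_{i1}(x_i)(e^{y_i}-\one)$ and $\|y_i\|_M\le B_1$, so a second use of \eqref{eq:calculus} gives
\begin{equation}\label{eq:B2}
\sum_{i\in I}\|\bar w_i(x_i)\|_M\le B_2:=4kB_1(1+4B_1)^k .
\end{equation}

Put $\Sigma=\sum_{i\in T}(1-a_{i1}(x_i))$. Lemma~\ref{lem:greedy}, with $m=\lfloor2\Sigma\rfloor+1$, partitions $T$ into at most $m$ sets to which \eqref{eq:B2} applies and fewer than $m$ singletons, to which \eqref{eq:B} applies. With $D=4B_2$ we obtain
\[
\sum_{i\in T}\|\bar w_i(x_i)\|_M\le D\Big(1+\sum_{i\in T}(1-a_{i1}(x_i))\Big)\qquad\text{for every }x.
\]
Choosing each $x_i$ to attain $\beta_i$ gives $\sum_{i\in T}(\beta_i-1)\le1$, which implies \eqref{eq:beta}. We now fix $\eta=1/(2D)$.

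\emph{Step 3: interpolation.}
For $z$ in the dual space $M^*$, define a tensor on $T$ by
\[
F(z)(x_T)=\prod_{i\in T}\big(a_{i1}(x_i)+z(\bar w_i(x_i))\big).
\]
The functional $z^j(w)=w_j$ has norm at most $\eta$, and $F(z^j)=\bigotimes_{i\in T}a_{ij}$. Let $\|z\|\le\eta$ and $\nu\in[k-1]^d$. Consider $F\big(z+\sum_{l=1}^dt_l\xi^*_{\nu_l}/(2Dd)\big)$ and divide its $i$th factor by $\beta_i$. The result meets the hypothesis of Proposition~\ref{prop:calc}(a). By \eqref{eq:beta}, the $d$th derivative of $F$ therefore obeys
\begin{equation}\label{eq:deriv}
\big\|F^{(d)}(z)[\xi^*_{\nu_1},\dots,\xi^*_{\nu_d}]\big\|_{(d)}\le e(2Dd)^d ,
\end{equation}
with the convention $0^0=1$.

Let $Z_d$ be a convex combination of $z^1,\dots,z^{d+1}$ whose weights are uniform on the simplex. Then $\|Z_d\|\le\eta$. The formula for Kergin interpolation \cite{kergin,mm} states that
\begin{equation}\label{eq:kergin}
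F(z^j)=\sum_{d=0}^{k-1}\frac1{d!}\,\E\,F^{(d)}(Z_d)[z^j-z^1,\dots,z^j-z^d]\qquad\text{for }j\in[k].
\end{equation}
(For a power of a linear form, this is Newton's formula with the Hermite--Genocchi expression for divided differences. Such powers span all polynomials.) Substitute
\[
z^j-z^l=\sum_\nu(\xi^\nu-\xi^\nu_l\one)_j\,\xi^*_\nu
\]
into \eqref{eq:kergin}, multiply by $c_j\bigotimes_{i\in E}a_{ij}$, and sum over $j$. This gives
\[
\psi=\sum_{d=0}^{k-1}\ \sum_{\nu\in[k-1]^d}\tau_\nu\otimes\frac1{d!}\,\E\,F^{(d)}(Z_d)[\xi^*_{\nu_1},\dots,\xi^*_{\nu_d}],
\qquad
\tau_\nu(x_E)=\ell\Big(w_E(x)\prod_{l=1}^d(\xi^{\nu_l}-\xi^{\nu_l}_l\one)\Big).
\]
By \eqref{eq:ell}, $\|\tau_\nu\|_{\max}\le2^d$. The tensor $\tau_\nu$ has rank at most $k$ and order below $k^2$, so Proposition~\ref{prop:easy} gives $\|\tau_\nu\|_{(0)}\le2^d(2k^2)^{k-1}$. There are at most $k^k$ terms. By \eqref{eq:deriv} and Proposition~\ref{prop:calc}(b), we conclude that $\|\psi\|_{(k-1)}\le k^{O(k)}D^k=2^{O(k^8)}$.
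\end{proof}

\subsection{Relation between Jet Norm and Tensor Rank}

We can now prove an analogue of \eqref{eq:regular} that holds for all tensors.

\begin{theorem}[Structure]\label{thm:structure}
There is an absolute constant $c$ such that every tensor of rank at most $k$, of any order and dimensions, satisfies $\|\psi\|_{(k-1)}\le K_k\|\psi\|_{\max}$ with $K_k=2^{c(k-1)^9}$.
\end{theorem}
\begin{proof}
We use induction on $k$, and the case $k=1$ is clear. Let $k\ge2$ and $\delta=\delta_k$. Let $Q$ be the largest of $K_{k-1}$ and the products $K_jK_{k+1-j}$ for $2\le j\le k-1$. Write $\psi=\sum_jc_j\bigotimes_ia_{ij}$ with all $\|a_{ij}\|_\infty=1$, and assume $\|\psi\|_{\max}\le1$. Put
\[
f_{j,I}=\bigotimes_{i\in I}a_{ij},\qquad V_I=\spn(f_{1,I},\dots,f_{k,I}),\qquad\Delta_j(I)=\min_{t\in\R}\|f_{1,I}-tf_{j,I}\|_{\max}.
\]
The number $\Delta_j(I)$ is nondecreasing in $I$: fix each additional coordinate at an index where $|a_{i1}|=1$. Call $I$ good if $\Delta_j(I)\le\delta$ for all $j$.

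Suppose that Lemma~\ref{lem:split} is applied to an element of $V_{I\cup J}$ of max norm at most one. Then $\rank(u_j)\le j$ and $\rank(v_j)\le k+1-j$. The corresponding degrees $j-1$ and $k-j$ add up to $k-1$. So induction and Proposition~\ref{prop:calc}(b) give
\begin{equation}\label{eq:middle}
\|u_j\otimes v_j\|_{(k-1)}\le(2e)^kQ\qquad\text{for }2\le j\le k-1.
\end{equation}
The two remaining terms have the form $f_{1,I}\otimes v_1$ and $u\otimes f_{k,J}$, where $u$ is a multiple of $u_k$ with $\|u\|_{\max}\le1$.

\emph{Case 1: there are $k$ disjoint bad sets.} Two of them fail at the same $j\ge2$, and we renumber so that $j=k$. After enlarging one of the two, we have a partition $[p]=I\cup J$ with $\Delta_k(I),\Delta_k(J)>\delta$. Split $\psi$ along this partition.

By the Hahn--Banach theorem, there is a functional $\mu$ on tensors on $I$ with $\mu(f_{1,I})=1$, $\mu(f_{k,I})=0$, and norm at most $1/\delta$ with respect to the max norm. Contracting $\psi$ with $\mu$ gives
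\[
v_1=\mu(\psi)-\sum_{j\ge2}\mu(u_j)v_j .
\]
The first term lies in $\spn(f_{1,J},\dots,f_{k-1,J})$, and the sum lies in $\spn(f_{2,J},\dots,f_{k,J})$. Both have rank at most $k-1$, and their max norms add up to at most $2^k/\delta$. Hence $\|v_1\|_{(k-1)}\le2^kQ/\delta$.

Unit vectors $f,g$ in a normed space satisfy $\min_\pm\|g\pm f\|\le2\min_t\|g-tf\|$. So $f_{k,J}$ is at distance at least $\delta/2$ from the line spanned by $f_{1,J}$. There is therefore a functional $\mu'$ of norm at most $2/\delta$ with $\mu'(f_{k,J})=1$ and $\mu'(f_{1,J})=0$. Then $u=\mu'(\psi)-\sum_{j<k}\mu'(v_j)u_j$ is again a difference of two tensors of rank at most $k-1$, and $\|u\|_{(k-1)}\le2^{k+1}Q/\delta$. Together with \eqref{eq:middle} and Proposition~\ref{prop:calc}(b), this gives $\|\psi\|_{(k-1)}\le2^{O(k)}Q/\delta$.

\emph{Case 2: there are no $k$ disjoint bad sets.} By Lemma~\ref{lem:greedy}, $[p]$ has a partition into fewer than $2k$ sets, each good or a singleton. Let $\kappa(I)$ be the largest value of $\|\varphi\|_{(k-1)}$ over $\varphi\in V_I$ with $\|\varphi\|_{\max}\le1$. A singleton has $\kappa\le1$, and a good set has $\kappa\le2^{O(k^8)}$ by Proposition~\ref{prop:cluster}. For disjoint $I$ and $J$, the splitting above gives
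\[
\kappa(I\cup J)\le(2e)^k\big(\kappa(I)+\kappa(J)+kQ\big).
\]
Joining the parts one at a time yields $\kappa([p])\le2^{O(k^8)}Q$.

In both cases $\|\psi\|_{(k-1)}\le2^{c_0k^8}Q$, where $c_0$ is absolute and does not depend on $c$. Take $c=256c_0$. For $k=2$ we have $Q=1$, and the bound is $K_2$. For $k\ge3$ we have $Q\le2^{c((k-2)^9+1)}$, and $(k-1)^9-(k-2)^9-1\ge(k-1)^8\ge k^8/256$. This closes the induction.
\end{proof}

\begin{remark}
The inequality is preserved under limits. It therefore holds for tensors of real border rank at most $k$, as do the upper bounds below.
\end{remark}

\section{Growth Analysis of Gauge Norm}\label{sec:growth}

Theorem~\ref{thm:structure} reduces the upper bounds to the case of a single jet.

\begin{proposition}[Upper bound]\label{prop:jet}
Let $\chi$ be a jet of degree $d$ and order $p$. Then $\|\chi\|_\pm\le\binom pd^{1/2}$. For every integer $m\ge\max\{d,1\}$, there is also a tensor $\varphi$ with $\|\varphi\|_\pm\le(2em)^d$ and $\|\varphi-\chi\|_{\max}\le(2em)^d2^{-m}$.
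\end{proposition}
\begin{proof}
Write $\chi=[t^d]F(t)$ with $F(t)=\bigotimes_i(a_i+tb_i)$ as in \eqref{eq:jet}. For independent fair signs $\sigma_i$,
\[
F(t)=\E\Big[\prod_i(1+t\sigma_i)\bigotimes_i(a_i+\sigma_ib_i)\Big].
\]
The tensor inside the expectation lies in $\mathcal C_1$. So $\|\chi\|_\pm\le\E\big|\sum_{\#S=d}\prod_{i\in S}\sigma_i\big|\le\binom pd^{1/2}$, by Cauchy--Schwarz.

For the second claim we may assume $d\ge1$. Bernstein's inequality implies that a real polynomial $g$ of degree at most $m$ satisfies $\max_{|t|\le h'}|g'|\le\frac m{h-h'}\max_{|t|\le h}|g|$ for $0\le h'<h$. Apply this $d$ times, with steps of length $1/(2d)$, to get $|[t^d]g|\le(2em)^d\max_{|t|\le1/2}|g|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $[-1/2,1/2]$, of total variation at most $(2em)^d$, with $\int g\,d\omega=[t^d]g$ for all such $g$.

Set $\varphi=\int F\,d\omega$. The norm bound holds because $F(t)\in\mathcal C_1$ on this interval. Each entry of $F$ is a polynomial whose coefficients have $\ell_1$ norm at most one. Its terms of degree above $m$ are therefore bounded in total by $2^{-m}$ on the interval, which gives the error bound.
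\end{proof}

For the lower bound we use the standard approximation of a Dicke tensor by finite differences. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ for the entrywise inner product and $\ell_1$ norm.

\begin{proposition}[Lower bound]\label{prop:dual}
Let $1\le d\le p$, $0<m\le\sqrt p$ and $\gamma_d=\frac12(2d)^{-d}$. There are $\psi\in\mathcal T_{d+1}$ and a tensor $q$ such that
\[
\langle q,\psi\rangle\ge\gamma_dm^d,\qquad\|q\|_1\le e^m,\qquad|\langle q,\varphi\rangle|\le\|\varphi\|_\pm\ \text{ for all }\varphi.
\]
\end{proposition}
\begin{proof}
Put $\alpha=m/p\le1$ and $\mathrm i=\sqrt{-1}$, and define
\[
q=\operatorname{Re}\Big(\mathrm i^{-d}\bigotimes_{l=1}^p(\cos\alpha,\ \mathrm i\sin\alpha,\ 0,\dots,0)\Big).
\]
Each number $\pm\cos\alpha\pm\mathrm i\sin\alpha$ has modulus one, so $|\langle q,\theta\rangle|\le1$ for $\theta\in\mathcal S_1$. This is the third property. The second follows from $\|q\|_1\le(\cos\alpha+\sin\alpha)^p\le e^m$.

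Let $|x|=\#\{l:x_l\ne1\}$, and let $W$ be the indicator of $|x|=d$. We have $\sin\alpha>\alpha/2$ and $\cos^p\alpha\ge1-p\alpha^2/2\ge1/2$. Hence
\[
\langle q,W\rangle=\binom pd\sin^d\alpha\,\cos^{p-d}\alpha>\frac12\Big(\frac pd\Big)^d\Big(\frac m{2p}\Big)^d=\gamma_dm^d.
\]
The tensor
\[
\psi^h_x=\frac1{d!\,h^d}\sum_{j=0}^d(-1)^{d-j}\binom dj(jh)^{|x|}
\]
has rank at most $d+1$. Its entries are $0$ for $|x|<d$ and $1$ for $|x|=d$, and the others tend to zero with $h$. So $\psi^h\to W$, and we take $\psi=\psi^h/\|\psi^h\|_{\max}$ for a small $h>0$.
\end{proof}

\begin{theorem}[Gauge norm at fixed rank]\label{thm:norm}
Let $k\ge2$ and $0\le\eps\le1/e$, and put $L=\min\{\sqrt p,\log(1/\eps)\}$, with $L=\sqrt p$ if $\eps=0$. For every order $p$ and all dimensions $r_i\ge2$,
\[
c_kL^{k-1}\le\Lambda_k(\eps)\le C_kL^{k-1},
\]
where $c_k=\frac16(2k-2)^{-(k-1)}$ and $1\le C_k=2^{O(k^9)}$.
\end{theorem}
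\begin{proof}
Put $d=k-1$. By Theorem~\ref{thm:structure}, each $\psi\in\mathcal T_k$ is $K_k$ times a convex combination of signed jets of degree at most $d$. Proposition~\ref{prop:jet} gives $\|\psi\|_\pm\le K_kp^{d/2}$. It also gives an approximation of norm at most $K_k(2em)^d$ and error at most $K_k(2em)^d2^{-m}$. For $\eps>0$, take $m=\lceil c'k^9\log(1/\eps)\rceil$ with a large absolute constant $c'$. The error is then at most $\eps$, and the norm is at most $2^{O(k^9)}\log^d(1/\eps)$. This proves the upper bound.

The all-ones tensor shows that $\Lambda_k(\eps)\ge1/2$. This suffices when $p<d$, since then $L\le d$. When $p\ge d$, apply Proposition~\ref{prop:dual} with $m=L$. Every $\varphi$ within $\eps$ of $\psi$ has
\[
\|\varphi\|_\pm\ge\langle q,\varphi\rangle\ge\gamma_dL^d-\eps e^L\ge\gamma_dL^d-1.
\]
Therefore $3\Lambda_k(\eps)\ge\Lambda_k(\eps)+1\ge\gamma_dL^d$.
\end{proof}

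\begin{remark}\label{rem:complex}
It is essential that the rank is the real \textsc{cp} rank. Let all $r_i=2$, and take Mermin's tensor $\psi_x=\operatorname{Re}\mathrm i^{|x|}$ \cite{mermin}. Its complex rank is at most two, and hence so is the rank of every flattening. The formula for $q$ with $d=0$ and $\alpha=\pi/4$ gives $q=2^{-p/2}\psi$, so $\langle q,\psi\rangle=\|q\|_1=2^{p/2-1}$. Every $\varphi$ within $\eps$ of $\psi$ thus has $\|\varphi\|_\pm\ge(1-\eps)2^{p/2-1}$.
\end{remark}

\section{Risk of Tensor Completion}\label{sec:risk}

We observe independent and identically distributed pairs $(x\langle i\rangle,y\langle i\rangle)$ for $i\in[n]$. The index $x\langle i\rangle$ has an arbitrary distribution $P$ on $\mathcal R$. The response is $y\langle i\rangle=\psi_{x\langle i\rangle}+\zeta_i$, where $|\zeta_i|\le1$ and $\E(\zeta_i\mid x\langle i\rangle)=0$. The estimator of \cite{chen} is
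\begin{equation}\label{eq:ls}
\widehat\psi\in\arg\min_{\varphi\in\mathcal C_\lambda}\ \frac1n\sum_{i=1}^n\big(y\langle i\rangle-\varphi_{x\langle i\rangle}\big)^2,
\end{equation}
with any measurable rule for ties. Let $\widetilde\psi$ be $\widehat\psi$ with its entries clipped to $[-1,1]$. Write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the $L_2$ norms under $P$ and under the empirical distribution. Define
\[
\Risk_k(\lambda)=\sup\E\|\widetilde\psi-\psi\|_P^2,
\]
where the supremum is over $\psi\in\mathcal T_k$, over $P$, and over the noise distribution.

\subsection{Error at a Given Radius}

The first estimate is the usual Rademacher argument, as in \cite{gpy,chen}, with an allowance for approximation error.

\begin{proposition}\label{prop:oracle}
If some $\varphi\in\mathcal C_\lambda$ has $\|\varphi-\psi\|_{\max}\le\eps$, then $\E\|\widetilde\psi-\psi\|_P^2\le\eps^2+20\lambda\sqrt{\rho/n}$.
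\end{proposition}
\begin{proof}
The polytope $\mathcal C_\lambda$ has at most $2^\rho$ vertices. Conditionally on the indices, the sub-Gaussian maximal inequality gives
\begin{equation}\label{eq:rad}
\E\max_{\varphi'\in\mathcal C_\lambda}\frac1n\sum_i\zeta_i\varphi'_{x\langle i\rangle}\le2\lambda\sqrt{\rho/n}.
\end{equation}
The same holds with fair signs in place of the $\zeta_i$. Optimality in \eqref{eq:ls} implies
\[
\|\widehat\psi-\psi\|_n^2\le\eps^2+\frac2n\sum_i\zeta_i(\widehat\psi-\varphi)_{x\langle i\rangle}.
\]
Clipping does not increase any entrywise error, so $\E\|\widetilde\psi-\psi\|_n^2\le\eps^2+4\lambda\sqrt{\rho/n}$. The clipped squared error is a $4$-Lipschitz function of the entry. Symmetrization, the contraction principle \cite{lt} and \eqref{eq:rad} then give $\E(\|\widetilde\psi-\psi\|_P^2-\|\widetilde\psi-\psi\|_n^2)\le16\lambda\sqrt{\rho/n}$.
\end{proof}

The factor $\lambda$ is really paid, even when the true tensor is zero. We show this by fitting the noise with a Riesz product.

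\begin{proposition}\label{prop:variance}
Suppose that all $r_i=r$, $p\ge425$, $16\rho\le n\le r^{p/5}$ and $\lambda\ge4$. Let $\psi=0$, and let the $\zeta_i$ be independent fair signs. For some $P$ we have $\E\|\widetilde\psi\|_P^2\ge c\min\{1,\lambda\sqrt{\rho/n}\}$, where $c>0$ is absolute.
\end{proposition}
\begin{proof}
Put $\lambda_0=\min\{\lambda,\sqrt{n/\rho}\}\ge4$ and $N=\lfloor\lambda_0\sqrt{\rho n}/256\rfloor$. Then $\lambda_0\sqrt{\rho n}/512\le N\le n$. Draw $x^1,\dots,x^N$ independently and uniformly from $\{1,2\}\times[r]^{p-1}$, and let $P$ be their empirical distribution. It suffices to bound the risk averaged over this choice.

Generate each sample index by drawing a uniform label $u\in[N]$ and returning $x^u$. Let $n_u$ be the number of samples with label $u$. Let $g_u$ be their average response, with $g_u=0$ if $n_u=0$. These variables are independent of $x^1,\dots,x^N$. Solving \eqref{eq:ls} is the same as minimizing
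\[
\mathcal E(\varphi)=\sum_un_u\big(\varphi(x^u)-g_u\big)^2 .
\]

Let $X=\sum_ug_u^2$. Given the labels, $X$ has mean $Y=\sum_{u:n_u>0}1/n_u$ and second moment at most $3Y^2$. We have $\E Y\le2N\,\E(n_1+1)^{-1}\le2N^2/n$. The expected number of unused labels is at most $N/e$. So with probability at least $1/4$, at least half of the labels are used, and then $Y\ge N^2/(4n)$ by Cauchy--Schwarz. The Paley--Zygmund and Markov inequalities now show that
\begin{equation}\label{eq:X}
N^2/(8n)\le X\le200N^2/n
\end{equation}
with probability at least $1/48-1/100>1/100$. Condition on labels and responses that satisfy \eqref{eq:X}. Put $\beta_u=4g_u/\lambda_0\in[-1,1]$ and $t=\sum_u\beta_u^2$. Then $t\le\rho/16\le(p-1)r/8$.

Let $\theta\in\mathcal S_1$ be random, with first factor $(1,-1,1,\dots,1)$ and with the other factors independent and uniform. Define
\[
v=\E_\theta\Big[\theta\prod_u\big(1+\beta_u\theta(x^u)\big)\Big].
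\]
For fixed $\theta$, the signs $\theta(x^u)$ are independent and fair. The weights are nonnegative, so $\E\|v\|_\pm\le1$. Also $\E\,v(x^u)=\beta_u$.

Let $\theta'$ be an independent copy of $\theta$. The mean of $\theta(x^u)\theta'(x^u)$ over $x^u$ is $R=R_2\cdots R_p$, where the $R_j$ are independent averages of $r$ fair signs. With $\Pi=\prod_{u'\ne u}(1+\beta_{u'}^2R)$, we get
\[
\operatorname{Var}v(x^u)=\E\big[R\,\Pi+\beta_u^2(\Pi-1)\big]\le(1+t)\,\E\big[|R|e^{t|R|}\big].
\]
By the arithmetic--geometric mean inequality, $|R|\le\frac1{p-1}\sum_jR_j^2$, so $t|R|\le\frac r8\sum_jR_j^2$. Since $\sqrt rR_j$ is $1$-sub-Gaussian, $\E e^{rR_j^2/4}\le\sqrt2$. Cauchy--Schwarz gives $\E[|R_j|e^{rR_j^2/8}]\le2^{1/4}r^{-1/2}\le r^{-1/4}$. Therefore $\operatorname{Var}v(x^u)\le\rho\,r^{-(p-1)/4}$.

Set $\varphi=\lambda_0v/4$. By Markov's inequality, with probability at least $1/2$ we have both $\varphi\in\mathcal C_\lambda$ and
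\[
\mathcal E(\varphi)\le\tfrac14\lambda_0^2\rho\,n\,r^{-(p-1)/4}\le\tfrac14\lambda_0^2\rho\,2^{-(p-5)/20}\le X/4.
\]
The last step uses $X\ge2^{-21}\lambda_0^2\rho$, which follows from \eqref{eq:X}. On this event, $\mathcal E(\widetilde\psi)\le\mathcal E(\widehat\psi)\le X/4$, because $|g_u|\le1$. Since $X\le2\sum_u\widetilde\psi(x^u)^2+2\mathcal E(\widetilde\psi)$, it follows that $\|\widetilde\psi\|_P^2\ge X/(4N)\ge N/(32n)$. This happens with total probability at least $1/200$, which proves the claim.
\end{proof}

\subsection{Choosing the Radius}

A small radius misses some irregular tensor, while a large radius fits the noise. The two effects balance at the radius given by Theorem~\ref{thm:norm}.

\begin{theorem}[Price of irregularity]\label{thm:risk}
Let $k\ge2$, $n\ge3\rho$ and $L=\min\{\sqrt p,\log(n/\rho)\}$.

\emph{(a)} For all dimensions, the radius $\lambda=C_kL^{k-1}$ gives $\Risk_k(\lambda)\le21C_kL^{k-1}\sqrt{\rho/n}$.

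\emph{(b)} There are $c_k'>0$ and $L_k$, depending only on $k$, with the following property. If all $r_i=r$, $n\le r^{p/5}$ and $L\ge L_k$, then every $\lambda\ge0$ has $\Risk_k(\lambda)\ge c_k'L^{k-1}\sqrt{\rho/n}$.
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:norm} and Proposition~\ref{prop:oracle} with $\eps=\rho/n$.

For (b), put $d=k-1$ and $m=L/8$. Note that $p\ge L^2$ and $\sqrt{\rho/n}\le e^{-L/2}$. We can therefore choose $L_k$ so large that $p\ge\max\{d,425\}$, $n\ge16\rho$, $\gamma_dm^d\ge16$, and
\begin{equation}\label{eq:large}
L^d\sqrt{\rho/n}\le e^{-L/4}/16.
\end{equation}
If $\lambda>\gamma_dm^d/4$, the claim follows from Proposition~\ref{prop:variance}, because the left side of \eqref{eq:large} is at most one.

Suppose that $\lambda\le\gamma_dm^d/4$, and take $\psi$ and $q$ from Proposition~\ref{prop:dual}. Let the true tensor be $\psi/2$, and let $P(x)=|q_x|/\|q\|_1$. Whatever the data,
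\[
\sum_xP(x)\,|\widehat\psi_x-\psi_x/2|\ge e^{-m}\big(\gamma_dm^d/2-\lambda\big)\ge e^{-m}\gamma_dm^d/4.
\]
At an entry changed by clipping, the error is at most $\lambda+1/2$ before and at least $1/2$ after. So clipping divides each error by at most $2\lambda+1\le\gamma_dm^d$. Hence $\|\widetilde\psi-\psi/2\|_P^2\ge e^{-2m}/16=e^{-L/4}/16$, and \eqref{eq:large} finishes the proof.
\end{proof}

\begin{remark}
For regular tensors, \eqref{eq:regular} and Proposition~\ref{prop:oracle} give the bound $20k\sqrt{\rho/n}$ at radius $\lambda=k$. Covering all of $\mathcal T_k$ changes only the radius in \eqref{eq:ls}, so the algorithm of \cite{chen} applies as it stands. Part (b) concerns this estimator with a radius fixed before the data are seen. It is not a minimax lower bound over all estimators.
\end{remark}

\section{Conclusion}\label{sec:concl}

At fixed real rank, cancellation between \textsc{cp} terms does no more harm than differentiating a rank-1 tensor $k-1$ times. Each derivative costs a factor $\sqrt p$ in gauge norm, or $\log(1/\eps)$ if an error $\eps$ is allowed. The regularity condition can therefore be removed from gauge-norm completion, and we have determined the resulting loss in both norm and risk. We have not determined how the constants depend on $k$. Proposition~\ref{prop:easy} has a constant $2^{k-1}$ but the wrong power of $p$, and it would be interesting to obtain the right power with a constant $2^{O(k)}$.

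\end{document}
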